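\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\usf}{{\mathsf u}}
\newcommand{\csf}{{\mathsf c}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Wc}{{\mathcal W}}
\newcommand{\FF}{{\mathbb F}}

\begin{document}

\title{On the Second-Hop Price of the Coded Caching Gain in Combination Networks with Cache-aided Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combination network, a server reaches its users through $\Hsf$ relays, with one user for each set of $\rsf$ relays. Wan, Tuninetti, Piantanida and Ji lowered the server load by using the relay caches as side information, at the price of a higher load from the relays to the users. This paper asks whether that price is necessary, for users without caches and at least as many files as users.
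For $\Hsf=\rsf+1$, we prove a converse for every scheme, linear or not, whose placement does not mix different files. It meets their scheme at all its corner points and is within a factor of $9/8$ of it elsewhere. Among linear schemes with such a placement, their whole tradeoff is optimal.
For arbitrary $\Hsf>\rsf$, with each file split evenly among the relay caches, we show that the coded caching gain is at most the number of bits downloaded per missing bit. A delivery based on bivariate interpolation attains this bound at every ratio $e/w\geq1$ with $e\leq\rsf$ and $w\leq\Hsf-\rsf$. It improves on their scheme already for $\Hsf=5$ and $\rsf=3$.
\end{abstract}

\section{Introduction}

\subsection{Shared Link Networks}
A cache that is filled before the demands are known helps in two ways. It holds a part of the file that its user will request, and it holds parts of other files with which the user can cancel interference. Maddah-Ali and Niesen~\cite{man} showed that, on a broadcast link, the second effect lets one transmission serve many users. The resulting factor is called the {\it coded caching gain}. The optimal load under uncoded placement was found in~\cite{uncoded,yma}.

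\subsection{Combination Networks with Cache-aided Relays}
Caching in {\it combination networks} was studied in~\cite{ji} with caches at the users. Zewail and Yener~\cite{zy} added caches at the relays. In their scheme a relay cache only supplies parts of the requested files, which keeps the second-hop load at its minimum. They also gave cut-set bounds, one for each hop.

Wan, Tuninetti, Piantanida and Ji~\cite{wtpj} obtained a coded caching gain from the relay caches themselves. Their relays also pass to a user cached pieces of files requested by others, and the user needs these pieces to decode the multicast messages of the server. The first-hop load falls and the second-hop load rises. No converse is given in~\cite{wtpj}, and bounds that treat the hops separately cannot tell whether the rise is necessary.

\subsection{Beyond Combination Networks}
Three other models are related to this question.
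\begin{enumerate}
\item In hierarchical networks each user has a single relay, and both hops can be minimized together up to a constant gap~\cite{hier}.
\item In combinatorial multi-access networks~\cite{mkr,be,nr} each user reads $\rsf$ caches at no cost, so the second hop is not counted.
\item In an exact-repair regenerating code, each node is rebuilt from short messages sent by other nodes. When $k=d=n-1$, layered codes~\cite{layered} were proved optimal among linear codes in~\cite{pk,duursma,emt}, and recently among all codes by Tian~\cite{tian}. The linear tradeoff for all parameters is given in~\cite{cascade}.
\end{enumerate}
The last line of work is the closest to ours. For $\Hsf=\rsf+1$, the scheme in~\cite{wtpj} is essentially a layered code in which only the systematic symbols are repaired. This requirement is weaker than exact repair, and the natural reduction to~\cite{tian} overestimates the gain by one (Remark~\ref{rem:repair}).

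\subsection{Contributions}
We consider users without caches and at least as many files as users. For $\Hsf=\rsf+1$, all the new operating points of~\cite{wtpj} have empty user caches.
\begin{enumerate}
\item For $\Hsf=\rsf+1$, we show that none of these points can be improved by any scheme whose placement encodes each file separately. The same converse gives the least server load of such schemes within a factor of $9/8$, for every relay memory and second-hop load (Theorem~\ref{thm:general}).
\item If these schemes are also linear, the gap closes and the tradeoff of~\cite{wtpj} is exactly optimal. Linear coding across files gives no improvement in the limit of many files (Theorem~\ref{thm:linear}).
\item For every $(\Hsf,\rsf)$, with each file split evenly among the relays, we bound the gain of any delivery and give a delivery that meets the bound at a family of rational points (Theorem~\ref{thm:split}).
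\end{enumerate}

\section{System Model and Related Results}
Section~\ref{sub:notation} fixes the notation and Section~\ref{sub:model} the model. Section~\ref{sub:known} recalls the scheme in~\cite{wtpj} for $\Hsf=\rsf+1$.

\subsection{Notation Convention}
\label{sub:notation}
System parameters are written in sans-serif, and $H(\cdot)$ is entropy. We write $[a:b]$ for the integers from $a$ to $b$, $[n]:=[1:n]$ and $(x)^+:=\max\{x,0\}$. The subscript $\neq k$ stands for all indices other than $k$. All random variables are finite. We say that $Q'$ {\it refines} $Q$ if $Q$ is a function of $Q'$.

\subsection{System Model for Combination Networks with Cache-aided Relays}
\label{sub:model}
The library consists of independent uniform files $F_1,\ldots,F_\Nsf$ of $\Bsf$ bits each. There are $\Hsf$ relays and $\Ksf=\binom{\Hsf}{\rsf}$ users, where $2\leq\rsf<\Hsf$. User $k$ is connected to its own $\rsf$-subset $\Hc_k$ of the relays and has no cache. Relay $h$ stores a function $Z_h$ of the library, of at most $\Msf\Bsf$ bits. Throughout the paper,
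\[
\Nsf\geq\Ksf,\qquad 0<\mu:=\Msf/\Nsf<1/\rsf .
\]
For $\mu\geq1/\rsf$, an MDS placement makes the server unnecessary~\cite{zy}.

The demands $d_1,\ldots,d_\Ksf$ are then announced to all nodes. The server sends $X_h$ to relay $h$. If $h\in\Hc_k$, this relay sends a function $X_{h\to k}$ of $(Z_h,X_h)$ to user $k$, who must decode $F_{d_k}$. A pair $(\Rsf_1,\Rsf_2)$ is achievable if, for all demands, messages $X_h$ of $\Rsf_1\Bsf+o(\Bsf)$ bits and $X_{h\to k}$ of $\Rsf_2\Bsf+o(\Bsf)$ bits give vanishing error probability as $\Bsf\to\infty$. These loads are denoted by $\Rsf^{\mathsf s\to\rsf}$ and $\Rsf^{\rsf\to\usf}$ in~\cite{wtpj}.

We use three classes of schemes.
\begin{itemize}
\item A placement is {\it file-wise} if $Z_h=(Z_{h,1},\ldots,Z_{h,\Nsf})$, where $Z_{h,i}$ is an arbitrary function of $F_i$. This includes uncoded placements and the MDS placements of~\cite{wtpj} and~\cite[Sec.~III]{zy}.
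\item The {\it split placement} cuts each file into $\Hsf$ equal parts and gives the $h$-th part to relay $h$. It has $\mu=1/\Hsf$.
\item A scheme is {\it linear} if all its maps are linear over a finite field and decoding is exact.
\end{itemize}

Define
\begin{align}
\usf:=(1-\Hsf\mu)^+,\qquad \csf:=1-\rsf\mu-\usf>0 .
\end{align}
The relays of a user lack a fraction of at least $\usf+\csf$ of the library, and a fraction of at least $\usf$ is stored at no relay. Decoding requires $\rsf\Rsf_2\geq1$, so we can write
\begin{align}
\rsf\Rsf_2=1+(\eta-1)\csf,\qquad \eta\geq1 .
\label{eq:eta}
\end{align}
We call $\eta$ the {\it download overhead}. For $\mu\geq1/\Hsf$, equation~\eqref{eq:eta} reads $\rsf\Rsf_2=\rsf\mu+\eta(1-\rsf\mu)$, so $\eta$ is the number of bits downloaded per missing bit. As in~\cite{wtpj}, the coded caching gain is the routing load $\Ksf(1-\rsf\mu)/\Hsf$ divided by $\Rsf_1$. For a given class of schemes, $\Rsf_1^\star(\eta)$ is the infimum of the achievable $\Rsf_1$ when $\Rsf_2$ is given by~\eqref{eq:eta}.

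\subsection{The Scheme in~\cite{wtpj} for $\Hsf=\rsf+1$}
\label{sub:known}
Whenever $\Hsf=\rsf+1$ we have $\Ksf=\Hsf$, and we number the users so that user $k$ misses relay $k$. In this case the MDS precoding in~\cite{wtpj} is trivial and the pieces assigned to the user caches are empty. The scheme with gain $g\in[\rsf]$ takes the following form, where $g=1$ is routing.

\paragraph*{Placement phase}
File $i$ is cut into equal pieces $f_{i,\Wc,h}$, indexed by the sets $\Wc\subseteq[\Hsf]$ of size $g-1$ and by $h\notin\Wc$. Relay $h$ stores the pieces with last index $h$. This is the split placement.

\paragraph*{Delivery phase}
Each relay $h\neq k$ sends its part of $F_{d_k}$ to user $k$. For each set $\Jc$ of $g$ users, the sum $\bigoplus_{k\in\Jc}f_{d_k,\Jc\setminus\{k\},k}$ is divided evenly among the relays outside $\Jc$, which forward it to the users in $\Jc$. Each relay $h\in\Jc$ sends the summand that it stores to the users in $\Jc\setminus\{h\}$.

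\paragraph*{Max-link loads}
We get $\Rsf_1=1/(\Hsf g)$ and $\Rsf_2=(\rsf+g)/(\rsf\Hsf)$, so $\eta=g$. For other values of $\mu$, the scheme is applied to a fraction $\Hsf\csf$ of each file. The rest is routed if $\mu<1/\Hsf$, and is stored with an $(\Hsf,\rsf)$ MDS code if $\mu>1/\Hsf$. Sharing between consecutive values of $g$ gives
\begin{align}
\Rsf_1=\usf+\csf\,\lambda(\eta),
\label{eq:ach}
\end{align}
where $\lambda(\eta):=1/\rsf$ for $\eta\geq\rsf$ and
\begin{align}
\lambda(\eta):=\frac{2g+1-\eta}{g(g+1)},\quad g\leq\eta\leq g+1,\ g\in[\rsf-1].
\end{align}
The function $\lambda$ joins the points $(g,1/g)$ by segments, and
\begin{align}
\eta\lambda(\eta)\leq1+\frac{1}{4g(g+1)}\leq\frac98
\label{eq:gap}
\end{align}
on the $g$-th segment.

\section{Two-Hop Tradeoff for Combination Networks with Cache-aided Relays}
Section~\ref{sub:entropy} proves a converse for arbitrary delivery, and Section~\ref{sub:linear} sharpens it for linear schemes. Section~\ref{sub:scheme} gives a new delivery for the split placement.

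\subsection{Converse for Arbitrary Delivery}
\label{sub:entropy}
A small example shows which quantities to compare.
\begin{example}[$\Hsf=3$, $\rsf=2$, $g=2$]
Relays $1$ and $2$ store bits $A_1$ and $A_2$, wanted by users $1$ and $2$, and relay $3$ receives $A_1\oplus A_2$. The relays hold three bits with joint entropy two. Their redundancy, one bit, is what the server sent. If a genie reveals the download $(A_2,A_1\oplus A_2)$ of user $1$, the joint entropy drops by two bits and the redundancy by one. The ratio of these drops equals both the gain and the overhead.
\end{example}
In a general scheme, different parts of the data have different ratios. We sort them with a sequence of optimal genies, which is an entropic analogue of the Harder--Narasimhan filtration~\cite{hn}. The genies are tested with conditionally independent copies, a device due to Zhang and Yeung~\cite{zhangyeung}. Telescoping over a sequence of auxiliary variables was used for regenerating codes in~\cite{duursma}.

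\begin{lem}
\label{lem:entropy}
Let $W_1,\ldots,W_\Hsf,Q_0$ be random variables. For $h\in[\Hsf]$ and $k\in[\Ksf]$, let $Y_{h,k}$ be a function of $W_h$, and put
\[
Y_k:=(Y_{h,k}:h\in\Hc_k),\qquad S_k:=(Y_{h,k}:h\notin\Hc_k).
\]
Let $G=(G_1,\ldots,G_\Ksf)$ have conditionally independent components given $Q_0$. Assume that $G_k$ is a function of $Y_k$ and that $S_k$ is a function of $G_k$. Define
\begin{align*}
T(Q)&:=\sum_hH(W_h|Q)-H(G|Q),\\
y_k(Q)&:=H(Y_k|Q)-H(G_k|S_k,Q).
\end{align*}
Then, for every real $s>0$,
\begin{align}
\sum_ky_k(Q_0)\geq2s\sum_kH(S_k|Q_0)-s^2\,T(Q_0).
\label{eq:lemma}
\end{align}
\end{lem}
\begin{IEEEproof}
Define also
\begin{align*}
\Pi(Q)&:=H(G|Q)-\sum_kH(G_k|S_k,Q),\\
t_k(Q)&:=\sum_{h\in[\Hsf]}H(Y_{h,k}|Q)-H(Y_k|Q).
\end{align*}
Since $W:=(W_1,\ldots,W_\Hsf)$ determines $G$, we have $T\geq0$. Subadditivity of entropy gives
\begin{align}
\Pi(Q)\leq\sum_kH(S_k|Q)\leq\sum_kt_k(Q).
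\label{eq:sandwich}
\end{align}
The first inequality is an equality for $Q=Q_0$. Hence $Q_0$ maximizes $\Pi$ among its refinements. All four functionals vanish when $Q$ determines $W$.

{\it Step 1: the genies.}
Fix $\epsilon>0$. For $j\geq1$, let $Q_j$ maximize $\Pi-j\epsilon T$ among the refinements of $Q_{j-1}$. A maximizer exists. Indeed, the objective is the average of a continuous function of the conditional law of $W$, and a refinement writes each conditional law as a mixture. Carath\'eodory's theorem bounds the number of components needed, and compactness applies.

For every $j\geq0$, the variable $Q_j$ maximizes $\Pi-j\epsilon T$ among its own refinements. Write $\Pi_j:=\Pi(Q_j)$, $T_j:=T(Q_j)$ and $\psi_j:=\Pi_j-j\epsilon T_j$. Comparison with $(Q_j,W)$ gives $\psi_j\geq0$. Comparing $Q_j$ and $Q_{j+1}$ in both directions gives
\begin{align}
\psi_{j+1}\geq\psi_j-\epsilon T_j,\qquad \psi_j\geq\psi_{j+1}+\epsilon T_{j+1}.
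\label{eq:compare}
\end{align}
Thus $T_j$ is nonincreasing, and therefore
\begin{align}
\psi_j\geq\psi_0-j\epsilon T_0 .
\label{eq:psi}
\end{align}

{\it Step 2: each genie is optimal for each user.}
We claim that every refinement $Q'$ of $Q_j$ satisfies
\begin{align}
y_k(Q_j)-j\epsilon\,t_k(Q_j)\geq y_k(Q')-j\epsilon\,t_k(Q').
\label{eq:local}
\end{align}
Draw $\tilde Q$ from the conditional law of $Q'$ given $(Y_k,Q_j)$, conditionally independently of $W$. Then $\tilde Q$ refines $Q_j$, and $(Y_k,\tilde Q)$ has the law of $(Y_k,Q')$. Every variable in the definitions of $y_k$ and $t_k$ is a function of $Y_k$, so $y_k(\tilde Q)=y_k(Q')$ and $t_k(\tilde Q)=t_k(Q')$. By data processing, $I(G;\tilde Q|Q_j)\leq I(Y_k;\tilde Q|Q_j)$. It follows that
\begin{align*}
\Pi_j-\Pi(\tilde Q)
&=I(G;\tilde Q|Q_j)-\sum_lI(G_l;\tilde Q|S_l,Q_j)\\
&\leq I(Y_k;\tilde Q|Q_j)-I(G_k;\tilde Q|S_k,Q_j)\\
&=y_k(Q_j)-y_k(Q'),\\
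T_j-T(\tilde Q)
&=\sum_hI(W_h;\tilde Q|Q_j)-I(G;\tilde Q|Q_j)\\
&\geq\sum_hI(Y_{h,k};\tilde Q|Q_j)-I(Y_k;\tilde Q|Q_j)\\
&=t_k(Q_j)-t_k(Q').
\end{align*}
The optimality of $Q_j$ gives $\Pi_j-\Pi(\tilde Q)\geq j\epsilon\,(T_j-T(\tilde Q))$, which proves~\eqref{eq:local}.

{\it Step 3: summation.}
Let $\ell_j$ be the left side of~\eqref{eq:local}. Taking $Q'=(Q_j,W)$ gives $\ell_j\geq0$, and taking $Q'=Q_{j+1}$ gives $\ell_j\geq\ell_{j+1}+\epsilon\,t_k(Q_{j+1})$. We sum over $j$ and $k$ and use~\eqref{eq:sandwich} to obtain
\begin{align}
\sum_ky_k(Q_0)\geq\epsilon\sum_{j\geq1}\Pi_j .
\label{eq:sum}
\end{align}
By~\eqref{eq:compare}, $\Pi_j=\psi_j+j\epsilon T_j\geq(j+1)\psi_j-j\psi_{j+1}$. Hence
\[
\sum_{j=1}^J\Pi_j\geq2\sum_{j=1}^J\psi_j-J\psi_{J+1}.
\]
Since $0\leq\psi_j\leq\Pi_j$, the sequence $\psi_j$ is summable by~\eqref{eq:sum}, and so $\liminf_JJ\psi_{J+1}=0$. Thus $\sum_ky_k(Q_0)\geq2\epsilon\sum_{j\geq1}\psi_j$. Take $\epsilon=s/m$, keep the first $m$ terms and apply~\eqref{eq:psi}:
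\[
\sum_ky_k(Q_0)\geq2s\psi_0-s^2(1+1/m)\,T_0 .
\]
As $\psi_0=\sum_kH(S_k|Q_0)$, letting $m\to\infty$ proves~\eqref{eq:lemma}.
\end{IEEEproof}

We now apply the lemma to the network.
\begin{prop}
\label{prop:converse}
Assume either that $\Hsf=\rsf+1$ and the placement is file-wise, or that the placement is the split placement. Then every delivery satisfies
\begin{align}
\Rsf_1\geq\frac{\Ksf}{\Hsf}\Big(\usf+\frac{\csf}{\eta}\Big).
\label{eq:converse}
\end{align}
\end{prop}
\begin{IEEEproof}
Fix distinct demands. The server can tell whether some user will decode wrongly. Append to every message, on both hops, the indicator of this event and, when it occurs, all the requested files. Decoding becomes exact, and the entropy of each message grows by $o(\Bsf)$. Below, entropies are divided by $\Bsf$ and $o(1)$ terms are omitted.

In Lemma~\ref{lem:entropy}, take $W_h=(Z_h,X_h)$, $G_k=F_{d_k}$ and
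\[
Y_{h,k}=\begin{cases}X_{h\to k},&h\in\Hc_k,\\ Z_{h,d_k},&h\notin\Hc_k.\end{cases}
\]
Let $Q_0$ consist of the unrequested files and of all $Z_{h,d_k}$ with $h\in\Hc_k$. Each component of $Q_0$ depends on one file, so the $G_k$ are conditionally independent. Put
\[
a_k:=H(G_k|Q_0),\qquad u_k:=H(G_k|S_k,Q_0),
\]
so that $H(S_k|Q_0)=a_k-u_k$. Since $I(Y_k;Q_0)\geq I(G_k;Q_0)=1-a_k$,
\[
y_k(Q_0)\leq\rsf\Rsf_2-1+a_k-u_k .
\]
Given $Q_0$, the only unknown parts of $Z_h$ are the $Z_{h,d_k}$ with $h\notin\Hc_k$. Moreover,
\[
\sum_{h\notin\Hc_k}H(Z_{h,d_k}|Q_0)=H(S_k|Q_0),
\]
because the sum has one term when $\Hsf=\rsf+1$, and the parts are independent under the split placement. Therefore
\[
T(Q_0)\leq\Hsf\Rsf_1+\sum_k(a_k-u_k)-\sum_ka_k=\Hsf\Rsf_1-\sum_ku_k .
\]
Let $\bar a$ and $\bar u$ be the averages of $a_k$ and $u_k$ over the users and over all vectors of distinct demands. Averaging~\eqref{eq:lemma} gives
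\begin{align}
s^2\frac{\Hsf}{\Ksf}\Rsf_1+\rsf\Rsf_2-1\geq(2s-1)\bar a+(s-1)^2\bar u .
\label{eq:tangent}
\end{align}
Now $1-a_k\leq\sum_{h\in\Hc_k}H(Z_{h,d_k})$, $1-u_k\leq\sum_hH(Z_{h,d_k})$ and $\sum_iH(Z_{h,i})\leq\Msf$. Hence
\begin{align}
\bar a\geq1-\rsf\mu=\csf+\usf,\qquad \bar u\geq(1-\Hsf\mu)^+=\usf .
\label{eq:memory}
\end{align}
Substituting $s=\eta$, \eqref{eq:eta} and~\eqref{eq:memory} into~\eqref{eq:tangent} yields $\eta^2\Hsf\Rsf_1/\Ksf\geq\eta\csf+\eta^2\usf$.
\end{IEEEproof}

\begin{thm}
\label{thm:general}
Let $\Hsf=\rsf+1$ and $\Nsf\geq\Ksf$, with no user caches. Among all schemes with file-wise placement, linear or not,
\[
\usf+\frac{\csf}{\min\{\eta,\rsf\}}\leq\Rsf_1^\star(\eta)\leq\usf+\csf\,\lambda(\eta).
\]
In this class, the scheme in~\cite{wtpj} is therefore optimal when $\eta$ is an integer or $\eta\geq\rsf$, and is within a factor of $9/8$ otherwise.
\end{thm}
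\begin{IEEEproof}
In view of~\eqref{eq:ach}, \eqref{eq:gap} and~\eqref{eq:converse}, it remains to show that $\Rsf_1\geq\usf+\csf/\rsf$. Keep the notation of the last proof, and let $Z$ and $X$ collect all caches and all server messages. Since $(Z_{\neq k},X_{\neq k})$ determines $G_k$,
\begin{align*}
\rsf\Rsf_1&\geq I(X_{\neq k};Z_k|Z_{\neq k})+H(X_{\neq k}|Z)\\
&\geq I(G_k;Z_k|Z_{\neq k})+H(X_{\neq k}|Z)\\
&=a_k-u_k+H(X_{\neq k}|Z).
\end{align*}
Han's inequality and decodability give
\[
\sum_kH(X_{\neq k}|Z)\geq\rsf H(X|Z)\geq\rsf H(G|Z)=\rsf\sum_ku_k .
\]
Averaging, $\rsf\Rsf_1\geq\bar a+(\rsf-1)\bar u\geq\csf+\rsf\usf$.
\end{IEEEproof}

\begin{rem}
\label{rem:repair}
By~\cite[Theorem~1]{tian}, an $(n,n-1,n-1)$ exact-repair code with file entropy $E$, storage $\alpha$ and helper bandwidth $\beta$ satisfies $\binom{j+1}{2}E\leq n\binom j2\alpha+\binom n2\beta$ for $j\in[n-1]$. Our relays do not form such a code, since user $k$ need not recover $X_k$. For the split placement with $\Hsf=\rsf+1$, they become one once $Q_0$ and $X$ are revealed. Inserting $E=1-\Hsf\Rsf_1$, $\alpha=1/\Hsf$ and $\beta=\Rsf_2-1/\Hsf$ bounds the gain by $\eta+1$ at integer $\eta\leq\rsf$. Theorem~\ref{thm:general} gives the exact value $\eta$.
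\end{rem}

\subsection{Converse for Linear Schemes}
\label{sub:linear}
To close the gap between the corner points, we attach an integer $e_j$ to each symbol sent by the server. It plays the role of the number of users that the symbol serves. The integers come from a minimal polynomial basis in the sense of~\cite{forney}. Measuring the overlap of subspaces by giving them distinct field elements is an idea also used in~\cite{cascade}.

\begin{lem}
\label{lem:rank}
Let $V=V_1\oplus\cdots\oplus V_n$ be a vector space of dimension $\rho$, with coordinate projections $p_k$. For each $k$, let $U_k\subseteq\ker p_k$ be a subspace, let $\phi_k$ be a linear map on $V$ that is injective on $U_k$, and put $\pi_k:=(p_k,\phi_k)$. Then there are integers $e_1,\ldots,e_\rho\in[0:n-1]$ with
\begin{align}
\sum_je_j=\sum_k\dim U_k,\quad \sum_je_j^2\leq\sum_{k\neq l}\dim\pi_k(U_l).
\label{eq:rank}
\end{align}
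Moreover, if $\chi$ is a linear map on $V$ and the sum of the spaces $\chi(U_k)$ is direct, then at most $\dim\ker\chi$ of the $e_j$ exceed $1$.
\end{lem}
\begin{IEEEproof}
Extending the field $\FF$ changes no dimension, so we may choose distinct $z_1,\ldots,z_n\in\FF$. Call a polynomial $q(z)$ with coefficients in $V$ {\it admissible} if $q(z_k)\in U_k$ for all $k$.

{\it Step 1: the integers.}
Let $L_d$ be the space of coefficients of $z^d$ in admissible polynomials of degree at most $d$. Multiplication by $z$ shows that $L_d\subseteq L_{d+1}$. We have $L_0=\bigcap_kU_k=0$. Also $L_n=V$, because $v\prod_k(z-z_k)$ is admissible for every $v\in V$. The admissible polynomials of degree less than $n$ form a space of dimension $\sum_{d<n}\dim L_d$, and by Lagrange interpolation this equals $\sum_k\dim U_k$.

Choose a basis $v_1,\ldots,v_\rho$ of $V$ by extending a basis of each $L_d$ to one of $L_{d+1}$. If $v_j$ first appears in $L_d$, set $e_j=n-d$ and choose an admissible $q_j$ of degree $d$ with leading coefficient $v_j$. Then $n-1\geq e_1\geq\cdots\geq e_\rho\geq0$ and $\sum_je_j=\sum_{d<n}\dim L_d$, which is the equality in~\eqref{eq:rank}. The $q_j$ are independent over $\FF(z)$, since their leading coefficients are independent. Let $\tau_k(m)$ be the rank of $\pi_kq_1,\ldots,\pi_kq_m$ over $\FF(z)$.

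{\it Step 2: a lower bound on the ranks.}
We show that
\begin{align}
\sum_k\tau_k(m)\geq\sum_{j\leq m}(e_j+1).
\label{eq:lower}
\end{align}
The right side is the dimension of the $\FF$-span $\Gamma$ of the $z^iq_j$ with $j\leq m$ and $0\leq i\leq e_j$. Each $q\in\Gamma$ is admissible and has degree at most $n$. As $p_kq(z_k)=0$, the vector
\[
q^{(k)}(z):=\big(p_kq(z)/(z-z_k),\ \phi_kq(z)\big)
\]
is a polynomial. These vectors have rank $\tau_k(m)$ over $\FF(z)$, so their values at $z_k$ span at most $\tau_k(m)$ dimensions. It remains to see that $q\mapsto(q^{(k)}(z_k))_k$ is injective on $\Gamma$. If all the values vanish, the injectivity of $\phi_k$ on $U_k$ gives $q(z_k)=0$ for all $k$. Then $q=v\prod_k(z-z_k)$ for some $v$. The first components give $p_kv=0$ for all $k$, and so $q=0$.

{\it Step 3: an upper bound on the ranks.}
Fix $k$ and let $\Jc=\{j:\tau_k(j)>\tau_k(j-1)\}$. The matrix with columns $\pi_kq_j$, $j\in\Jc$, has a nonzero minor of order $|\Jc|$, whose degree is at most $\sum_{j\in\Jc}(n-e_j)$. At $z_l$ all columns lie in $\pi_k(U_l)$, so the minor vanishes there to order at least $|\Jc|-\dim\pi_k(U_l)$. Counting zeros, and setting $e_{\rho+1}=0$,
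\[
\sum_l\dim\pi_k(U_l)\geq\sum_{j\in\Jc}e_j=\sum_m(e_m-e_{m+1})\tau_k(m).
\]
Summing over $k$ and using~\eqref{eq:lower} gives $\sum_{k,l}\dim\pi_k(U_l)\geq\sum_je_j(e_j+1)$. The terms with $k=l$ add up to $\sum_je_j$, which proves~\eqref{eq:rank}.

{\it Step 4: the last claim.}
If $e_j\geq2$, then $\deg q_j\leq n-2$. The coefficient of $z^{n-1}$ in Lagrange's formula gives
\[
\sum_k\frac{q_j(z_k)}{\prod_{l\neq k}(z_k-z_l)}=0 .
\]
Apply $\chi$. Since the sum of the $\chi(U_k)$ is direct, $\chi q_j(z_k)=0$ for every $k$. Hence $\chi q_j=0$ and $v_j\in\ker\chi$.
\end{IEEEproof}

\begin{thm}
\label{thm:linear}
Let $\Hsf=\rsf+1$ and $\Nsf\geq\Ksf$, with no user caches. Among linear schemes with file-wise placement,
\[
\Rsf_1^\star(\eta)=\usf+\csf\,\lambda(\eta)\quad\text{for every }\eta\geq1 .
\]
Among all linear schemes, $\Rsf_1^\star(\eta)$ tends to the same value as $\Nsf\to\infty$ with $\rsf$, $\mu$ and $\eta$ fixed.
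\end{thm}
\begin{IEEEproof}
Achievability is~\eqref{eq:ach}. For the converse, take any linear scheme, let $\Bsf$ count field symbols, and fix distinct demands. Let $D_k$ be the space of libraries for which $Z_h=0$ for all $h\neq k$ and $F_{d_l}=0$ for all $l\neq k$. Let $D_k^0\subseteq D_k$ be the subspace on which also $Z_k=0$, and put $D=\sum_kD_k$. Let $a_k\Bsf$ and $u_k\Bsf$ be the ranks of $F_{d_k}$ on $D_k$ and on $D_k^0$. The file $F_{d_k}$ has the same image on $D$ as on $D_k$.

The symbols received by user $l$ span a space of linear forms that contains all forms in $F_{d_l}$. Of the latter, a subspace of dimension $(1-a_l)\Bsf$ vanishes on $D$. Choose among the received symbols a basis of their restrictions to $D$. If $b_{k,l}$ of the chosen symbols come from relay $k$, then
\begin{align}
\sum_{k\neq l}b_{k,l}\leq(\rsf\Rsf_2-1+a_l)\Bsf .
\label{eq:budget}
\end{align}
Let $V_k$ be the space of coefficient vectors for the symbols of $X_k$, so that $\rho\leq\Hsf\Rsf_1\Bsf$. Let $\Xi_l$ be the span of $a_l\Bsf$ symbols of $F_{d_l}$ that are independent on $D$. Expanding $\xi\in\Xi_l$ in the chosen basis gives
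\begin{align}
\xi=\sum_{k\neq l}\big(\gamma_k(\xi)\cdot X_k+\zeta_k(\xi)\cdot Z_k\big)\quad\text{on }D,
\label{eq:decode}
\end{align}
where $\xi\mapsto(\gamma_k(\xi),\zeta_k(\xi))$ is linear of rank at most $b_{k,l}$. Set $\gamma_l=0$, $\gamma=(\gamma_k)_k$ and $U_l=\gamma(\Xi_l)$. For $v\in V$, let $\phi_k(v)$ be the restriction of the form $\sum_h(p_hv)\cdot X_h$ to $D_k$. Let $\chi(v)$ be the tuple of its restrictions to $D_1^0,\ldots,D_\Hsf^0$.

We now restrict~\eqref{eq:decode} to each of these spaces.
\begin{itemize}
\item On $D_l$ it reads $\phi_l(\gamma(\xi))=\xi$. So $\phi_l$ is injective on $U_l$, and $\dim U_l=a_l\Bsf$.
\item On $D_k$ with $k\neq l$ it reads $\phi_k(\gamma(\xi))=-\zeta_k(\xi)\cdot Z_k$. So $\dim\pi_k(U_l)\leq b_{k,l}$.
\item By the same identities, $\chi(U_l)$ lies in the $l$-th component and has dimension $u_l\Bsf$.
\end{itemize}
Lemma~\ref{lem:rank} therefore applies with $n=\Hsf$, and at least $\sum_lu_l\Bsf$ of the $e_j$ are at most $1$. For integers $e\geq0$ and $g\geq1$,
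\[
e^2\geq(2g+1)e-g(g+1)+g(g-1)\mathbf 1\{e\leq1\}.
\]
Sum this over the $e_j$, use~\eqref{eq:rank} and~\eqref{eq:budget}, and average as before:
\begin{align}
g(g+1)\Rsf_1+\rsf\Rsf_2-1\geq2g\,\bar a+g(g-1)\bar u .
\label{eq:chord}
\end{align}
In the same way, $e_j\leq\rsf-(\rsf-1)\mathbf 1\{e_j\leq1\}$ gives
\begin{align}
\rsf\Rsf_1\geq\bar a+(\rsf-1)\bar u .
\label{eq:floor}
\end{align}

In normalized entropies,
\begin{align*}
1-a_k&=I\big(F_{d_k};Z_{\neq k}\,\big|\,(F_{d_l})_{l\neq k}\big),\\
1-u_k&=I\big(F_{d_k};Z\,\big|\,(F_{d_l})_{l\neq k}\big).
\end{align*}
For a file-wise placement these are the quantities in Proposition~\ref{prop:converse}, so~\eqref{eq:memory} holds. Then~\eqref{eq:eta}, \eqref{eq:chord} and~\eqref{eq:floor} give $\Rsf_1\geq\usf+\csf\lambda(\eta)$.

For a general placement, fix the other $\rsf$ demands and sum over the $\Nsf-\rsf$ choices of $d_k$. The files are independent, so the two sums are at most $\rsf\Msf$ and $\Hsf\Msf$. Hence $\bar a\geq1-\rsf\mu'$ and $\bar u\geq(1-\Hsf\mu')^+$ with $\mu'=\Msf/(\Nsf-\rsf)$, and $\mu'\to\mu$.
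\end{IEEEproof}

\subsection{Proposed Scheme for the Split Placement}
\label{sub:scheme}
When each user misses more than one relay, the bound~\eqref{eq:converse} can also be met at non-integer overheads. We begin with the network used in the examples of~\cite{wtpj}. Symbols lie in a field with distinct elements $\alpha_1,\ldots,\alpha_\Hsf$. For a polynomial $P(x,y)$ we write $P_{h,i}:=P(\alpha_h,\alpha_i)$.

\begin{example}[$\Hsf=5$, $\rsf=3$, $\eta=3/2$]
Let users $k_1,k_2,k_3$ miss the relays $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, respectively. Each wants one symbol from each relay that it misses. The server computes the polynomial $P$ with $\deg_xP\leq2$ and $\deg_yP\leq1$ such that $P_{h,i}$ is the symbol that $k_i$ wants from relay $h$.

Relays $2$ and $3$ each store two values of $P(\alpha_h,\cdot)$, and so they know this polynomial. The server sends one more value to relay $1$, one to relay $4$ and two to relay $5$. Now every relay $h$ knows $P(\alpha_h,\cdot)$. User $k_i$ receives $P_{h,i}$ from its three relays and interpolates $P(\cdot,\alpha_i)$, which contains both wanted symbols.

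Four server symbols deliver six symbols, and each user downloads three symbols to obtain two. The gain and the overhead are both $3/2$.
\end{example}

We now generalize the example. Fix integers $1\leq w\leq e\leq\rsf$ with $w\leq\Hsf-\rsf$. The relays will hold a product Reed--Solomon codeword. Recovering several symbols from one MDS codeword is familiar from multi-node repair~\cite{zw}. What we need in addition is that the cached symbols form an information set.

\begin{lem}
\label{lem:band}
Let $\mathcal B:=\{(h,i):i\in[e],\ i\leq h<i+w\}$. A polynomial $P$ with $\deg_xP<e$ and $\deg_yP<w$ can be given arbitrary values $P_{h,i}$ for $(h,i)\in\mathcal B$.
\end{lem}
\begin{IEEEproof}
There are $ew$ values and $ew$ coefficients, so it suffices to show that $P=0$ if it vanishes on $\mathcal B$. Call column $h$ null if $P(\alpha_h,\cdot)=0$, and row $i$ null if $P(\cdot,\alpha_i)=0$. A column with $w$ zeros is null, and so is a row with $e$ zeros. Each column in $[w:e]$ has $w$ points of $\mathcal B$ and is null.

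Let $t\in[0:w-1]$, and suppose that the columns in $[w-t:e]$ and the rows in $[e-t+1:e]$ are null. Row $e-t$ vanishes on these columns and on $[e-t:e+w-t-1]$. It thus vanishes on the $e$ columns $[w-t:e+w-t-1]$ and is null. If $t<w-1$, column $w-t-1$ vanishes on the $w$ distinct rows $[w-t-1]\cup[e-t:e]$ and is null. By induction we obtain $w$ null rows, so $P=0$.
\end{IEEEproof}

\paragraph*{Placement phase}
We use the split placement, for which $\usf=0$ and $\csf=1-\rsf/\Hsf$.

\paragraph*{Delivery phase}
Each relay $h\in\Hc_k$ first sends its part of $F_{d_k}$ to user $k$. The other parts are delivered in blocks.

In the basic block, user $k_i$, $i\in[e]$, is the one connected to the relays $[\rsf+w]\setminus[i:i+w-1]$. For $(h,i)\in\mathcal B$, let $P_{h,i}$ be a symbol of $F_{d_{k_i}}$ that relay $h$ stores and that $k_i$ has not yet obtained. The server finds $P$ by Lemma~\ref{lem:band}. Relay $h\in[e+w]$ stores some number $n_h\leq w$ of values of $P(\alpha_h,\cdot)$, and the server sends it $w-n_h$ further values. The $e$ relays of $k_i$ in $[e+w]$ each send $P_{h,i}$ to this user. It interpolates $P(\cdot,\alpha_i)$ and reads off its $w$ symbols.

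We run the block once for each permutation of the relays. Permutations act transitively on the pairs $(h,k)$ with $h\notin\Hc_k$, so all these pairs are served the same number $L$ of times. We take the parts to be multiples of $L$ symbols long and repeat until they are delivered.

\paragraph*{Max-link loads}
A block delivers $ew$ symbols, using $(e+w)w-ew=w^2$ symbols on the first hop and $e^2$ on the second. By symmetry, all links of a hop carry the same load. Hence
\[
\Rsf_1=\frac{\Ksf\csf}{\Hsf}\cdot\frac we,\qquad
\Rsf_2=\frac1\Hsf+\frac{\csf}{\rsf}\cdot\frac ew ,
\]
so $\eta=e/w$ and~\eqref{eq:converse} holds with equality. Sharing between the points with $w=1$ keeps the split placement, and~\eqref{eq:gap} bounds its loss. Together with Proposition~\ref{prop:converse}, this proves the following theorem.

\begin{thm}
\label{thm:split}
Consider any combination network with $\Nsf\geq\Ksf$, no user caches and the split placement. The coded caching gain of every delivery, linear or not, is at most its download overhead $\eta$. If $\eta=e/w$ for integers $1\leq w\leq e\leq\rsf$ with $w\leq\Hsf-\rsf$, then
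\[
\Rsf_1^\star(\eta)=\frac{1}{\Hsf\eta}\binom{\Hsf-1}{\rsf}.
\]
For every other $\eta\in[1,\rsf]$, the value $\Rsf_1^\star(\eta)$ lies between this expression and $9/8$ times it.
\end{thm}

\section{Numerical Comparisons and Conclusions}
Table~\ref{tab:loads} compares server loads for two networks with $\rsf=3$. For $\Hsf=4$, the new converse meets the scheme in~\cite{wtpj} at all three corner points, while the cut-set bound meets it only at the last one. For general $\Hsf=\rsf+1$ and $\mu=1/\Hsf$, the converse at $\eta=g$ is $\rsf/g$ times the cut-set bound.

For $\Hsf=5$, the only new point of~\cite{wtpj} with empty user caches has $g=2$. It uses the split placement, and Theorem~\ref{thm:split} shows that its delivery is optimal for that placement.\footnote{We count the second-hop load from the delivery described in~\cite{wtpj}. Each link carries four side-information pieces of size $1/30$, so $\Rsf_2=1/3+4/30=7/15$. The closed form printed there gives $13/30$ instead. In the notation of~\cite{wtpj}, its factor $\Ksf_1-\Ksf_2$ should read $\Ksf_{b-1}-\Ksf_b$. The two factors agree when $\Hsf=\rsf+1$.} The proposed delivery is strictly better than the envelope of~\cite{wtpj} at $\eta=3/2$ and at $\eta=3$.

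\begin{table}[t]
\centering
\caption{Server load $\Rsf_1$ for $\rsf=3$ and no user caches.}
\label{tab:loads}
\begin{tabular}{lcccc}
\toprule
Download overhead $\eta$ & $1$ & $3/2$ & $2$ & $3$\\
\midrule
\multicolumn{5}{l}{$\Hsf=4$, $\Nsf=4$, $\Msf=1$}\\
Second-hop load $\Rsf_2$ & $1/3$ & $3/8$ & $5/12$ & $1/2$\\
Scheme in~\cite{wtpj} & $1/4$ & $3/16$ & $1/8$ & $1/12$\\
Theorem~\ref{thm:linear} (linear, file-wise) & $1/4$ & $3/16$ & $1/8$ & $1/12$\\
Theorem~\ref{thm:general} (file-wise) & $1/4$ & $1/6$ & $1/8$ & $1/12$\\
Cut-set bound~\cite{zy} & $1/12$ & $1/12$ & $1/12$ & $1/12$\\
\midrule
\multicolumn{5}{l}{$\Hsf=5$, $\Nsf=10$, $\Msf=2$}\\
Second-hop load $\Rsf_2$ & $1/3$ & $2/5$ & $7/15$ & $3/5$\\
Scheme in~\cite{zy} & $4/5$ & $4/5$ & $4/5$ & $4/5$\\
Scheme in~\cite{wtpj} & $4/5$ & $3/5$ & $2/5$ & $2/5$\\
Theorem~\ref{thm:split} (split placement) & $4/5$ & $8/15$ & $2/5$ & $4/15$\\
\bottomrule
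\end{tabular}
\end{table}

In conclusion, the extra second-hop traffic in~\cite{wtpj} is exactly what its gain requires when $\Hsf=\rsf+1$, the users have no caches and the placement is file-wise. Several cases are not settled here. For $\Hsf=\rsf+1$, we do not know whether nonlinear schemes help between the corner points, and our nonlinear converse does not cover placements that mix files. For $\Hsf\geq\rsf+2$ we treat only the split placement. Networks in which the users also have caches remain open.

\end{document}
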